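# Distributed Stability Certification and Control from Local Data: What Can Be Concealed from an Eavesdropper

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that each hold one sample of an unknown linear plant can solve its Lyapunov or Riccati equation without pooling their data. We determine how much of the plant any such computation must reveal. The input matrix is known, the $n\times n$ state matrix lies in a known compact set, and the sampled states are fixed and public. The agents share no secret keys, and a computationally unbounded eavesdropper hears every message, including the result. The solution leaves $n(n-1)/2$ plant parameters undetermined. We give a necessary and sufficient condition, on the sampled states alone, for a fixed subspace of these parameters to be concealable. If it fails, every protocol of accuracy $\varepsilon$ lets the eavesdropper detect, with an advantage independent of $\varepsilon$, some change of size $O(\varepsilon)$ in the subspace. If it holds, an explicit algorithm hides all changes of size $o(1/\sqrt{\log(1/\varepsilon)})$ in it. With $N=n$ samples nothing can be concealed. With the best choice of $N\le2n$ states, $\Theta(n(N-n))$ parameters can be concealed. Suitably chosen $n^{1+o(1)}$ states conceal all but a vanishing fraction of the undetermined parameters, whereas concealing all of them takes exactly $n(n+1)/2$. The same condition governs the Shannon leakage under small uniform measurement noise, when the accuracy is of the order of the noise.

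## 1. Introduction

Direct data-driven methods compute controllers and stability certificates without forming a model of the plant [2,3]. A designer who holds the data can nevertheless often form one. For discrete-time linear-quadratic regulation (LQR), data that determine the optimal gain also determine the plant, apart from a degenerate case [3].

Malladi and Monshizadeh [1] recently removed the central designer. In their setting, $N$ agents hold one sample each, and no agent can identify the plant from its own sample. By exchanging locally computed signals, the agents solve the Lyapunov equation or the algebraic Riccati equation (ARE).

*Motivation and Challenges.* One reason given in [1] for keeping data local is that pooled data reveal the model, which enables model-based attacks [4]. This benefit is lost if the exchanged signals reveal the model too. The question is therefore whether *any* algorithm can compute the certificate while keeping the rest of the plant confidential, and from which data.

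A negative answer has to cover arbitrary interaction, nonlinear messages and randomization. Moreover, for $N>n$ the samples are dependent, so one agent's sample cannot in general be varied while the others are held fixed. This redundancy is useless for identification from exact data, but it turns out to be what makes concealment possible.

*Related work.* First, model confidentiality has been studied for outsourced Riccati equations [5] and outsourced data-driven stabilization [6]. There, one party owns the model or all the data and can disguise them in advance.

Second, particular distributed solvers of linear equations are known to expose the local equations [7]. The solver in [8] is private in the sense that inputs with the same solution give the adversary identically distributed observations. We use a quantitative form of this notion. The guarantee in [8] relies on links that the adversary cannot observe.

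Third, private computation has been characterized for two-party functions on finite sets [9] and, up to a boundary case, for long blocks of discrete correlated sources [10]. These results do not cover a single real-valued data set.

We borrow several tools. The impossibility proofs use the Pythagorean property of transcripts [11] and a message-by-message information argument in the style of [12]. The algorithm combines Riccati value iteration [14], the Lyapunov function of [1, Lemma 4], and geometrically decaying noise [15]. The fact that residuals vanishing at the solution improve privacy is exploited in [16]. Scalar Bellman residuals and quadratic rank conditions come from adaptive dynamic programming [13,14]. One of our experiment designs uses the graphs of Alon, Moitra and Sudakov [17].

*Contributions.* We assume a known input matrix, a known compact set of plants, fixed public sample states, and an eavesdropper who hears all messages.

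First, we characterize the fixed subspaces of plant parameters that can be concealed as the computation error tends to zero. The condition is linear-algebraic. It does not involve the plant, the weights or the connected communication graph. Necessity holds for all protocols, and sufficiency is shown by an exponentially convergent algorithm.

Second, we determine how many samples concealment takes. The threshold for concealing all parameters left undetermined by the certificate is $n(n+1)/2$, although $n$ samples suffice to compute it. For designed experiments we find the number of concealable parameters within a constant factor for every $N$. In particular, it grows from zero at $N=n$ to $\Theta(n^2)$ at $N=2n$.

Third, we consider random plants, uniform measurement noise of small size $\sigma$, and accuracy $O(\sigma)$. The same condition then separates a leakage of $O(\log\log(1/\sigma))$ from a leakage of $\Omega(\log(1/\sigma))$.

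Sections 2 and 3 set up the problem. Section 4 introduces the condition and proves its necessity, and Section 5 gives the algorithm. Section 6 counts samples, Section 7 treats noise, and Section 8 revisits an example from [1]. Section 9 concludes. Three technical lemmas are proved in the Appendix.

## 2. Notations and preliminaries

Throughout, $n\ge2$. The symmetric and skew-symmetric real $n\times n$ matrices form the spaces $\mathbb S$ and $\mathbb K$, and $s_n:=\dim\mathbb K=n(n-1)/2$. Norms are Euclidean or Frobenius, and $e_j$ is the $j$th unit vector. For a matrix space $\mathcal H$ we write $\mathcal Hx:=\{Sx:S\in\mathcal H\}$.

The Hellinger distance is defined by $d_H^2(\mu,\mu')=1-\int\sqrt{d\mu\,d\mu'}$. It is related to the total variation distance by
$$d_H^2\le d_{TV}\le\sqrt2\,d_H.\tag{1}$$

Mutual information is denoted by $I$ and differential entropy by $\mathsf H$. If $v\in\mathbb R^p$ and some function $\hat v$ of $U$ satisfies $\mathbb E\|v-\hat v\|\le t$, then the maximum entropy bound gives
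$$\mathsf H(v\mid U)\le p\log t+O(1).\tag{2}$$

The constant $C$ may change from line to line. It never depends on the accuracy, the measurement noise level or the number of iterations. In the lower bounds it is also independent of the protocol.

## 3. Problem statement

Consider the system $\dot x=Ax+Bu$, where $B$ is known and $A$ is unknown. Fix $Q,R>0$, let $D:=BR^{-1}B^T$, and define
$$\mathcal R_A(P):=A^TP+PA+Q-PDP.$$
Let $\mathcal O$ be the open set of matrices $A$ for which $(A,B)$ is stabilizable. For $A\in\mathcal O$, the *certificate* $P^*=P^*(A)$ is the unique positive definite solution of $\mathcal R_A(P)=0$. The LQR gain is $K^*=-R^{-1}B^TP^*$.

We allow $B=0$. Then $\mathcal O$ consists of the Hurwitz matrices and $P^*$ solves the Lyapunov equation, so both problems of [1] are covered.

Agent $i$ holds a sample $(x_i,u_i,\dot x_i)$ and forms $r_i:=\dot x_i-Bu_i=Ax_i$.

**Assumption 1.** The matrix $X:=[x_1\ \cdots\ x_N]$ has rank $n$. The states $x_i$ and inputs $u_i$ are fixed and public. The matrix $A$ belongs to a known compact set $\mathcal A\subset\mathcal O$ with nonempty interior.

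Public states only strengthen the worst-case impossibility result, because a protocol may ignore them. Proposition 2 treats private states.

A *protocol* is a finite sequence of messages, each sent by a prescribed agent. Each message is drawn from an arbitrary probability kernel that depends on the sender's $r_i$ and on the earlier messages. This allows real-valued messages and private randomness, but no shared secret keys.

The eavesdropper sees the *transcript* $\Pi$ of all messages, whose law is denoted by $\mu_A$. The output $\hat P\in\mathbb S$ is a function of $\Pi$. This is the case in [1], where the agents transmit their estimates, and any time discretization of those algorithms is a protocol. A protocol is *$\varepsilon$-accurate* if
$$\mu_A\big(\|\hat P-P^*(A)\|\le\varepsilon\big)\ge3/4\qquad\text{for all }A\in\mathcal A.$$

The certificate itself reveals part of the plant. The next lemma describes what it leaves undetermined.

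**Lemma 1.** *The map*
$$(P,S)\mapsto A(P,S):=P^{-1}(S-Q/2)+DP/2$$
*is a real-analytic diffeomorphism from $\{P>0\}\times\mathbb K$ onto $\mathcal O$, and $P^*(A(P,S))=P$. For $\Delta\in\mathbb R^{n\times n}$, the derivative $E$ of the certificate at $A$ in the direction $P^{*-1}\Delta$ solves*
$$F^TE+EF=-(\Delta+\Delta^T),\tag{3}$$
*where $F:=A-DP^*$ is Hurwitz.*

**Proof.** See Appendix A.1. ∎

The plants with the same certificate as $A$ are therefore exactly
$$A_S:=A+P^{*-1}S,\qquad S\in\mathbb K.$$
Let $\mathcal H\subseteq\mathbb K$ be a subspace that does not depend on $\varepsilon$. We call it *concealable at $A$* if there is a family of $\varepsilon$-accurate protocols such that, for every constant $C$,
$$\sup_{S\in\mathcal H,\ \|S\|\le C\varepsilon}d_H(\mu_A,\mu_{A_S})\to0\qquad\text{as }\varepsilon\to0.$$
This requirement is deliberately weak. It only asks that the eavesdropper resolve $\mathcal H$ less finely than the agents resolve $P^*$. Whenever it can be met, our algorithm achieves much more.

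**Problem 1.** Characterize the concealable subspaces, and design a distributed algorithm that conceals them.

**Problem 2.** Determine how their largest dimension depends on the number of samples.

## 4. Data-based condition for concealment

Define the *hull* of a subspace $\mathcal H\subseteq\mathbb K$ by
$$\overline{\mathcal H}:=\{\Delta\in\mathbb R^{n\times n}:\ \Delta x_i\in\mathcal Hx_i\ \text{ for }i=1,\dots,N\}.\tag{4}$$
It consists of the matrices that each agent, taken separately, could mistake for an element of $\mathcal H$. It is a finite-sample version of the reflexive closure of an operator space [19]. We call $\mathcal H$ *admissible* if $\overline{\mathcal H}\subseteq\mathbb K$. This is checked by solving linear equations.

**Theorem 1.** *Let Assumption 1 hold, let $\mathcal H\subseteq\mathbb K$ be a subspace that is not admissible, and let $A$ be an interior point of $\mathcal A$. There exist $C,\varepsilon_0>0$ such that, for every $\varepsilon$-accurate protocol with $0<\varepsilon\le\varepsilon_0$, some $S\in\mathcal H$ satisfies*
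$$\|S\|\le C\varepsilon,\qquad d_H(\mu_A,\mu_{A_S})\ge\frac1{4N}.$$
*If $B\ne0$, then for almost every such $A$ the same holds for protocols that are only required to output $K^*$ with accuracy $\varepsilon$.*

The proof needs one lemma. A protocol can be run on any tuple $r=(r_1,\dots,r_N)$, whether or not it comes from a plant. Denote the resulting law by $\mu_r$.

**Lemma 2.** *Let $r,r',r^{(1)},\dots,r^{(N)}$ be tuples with $r^{(i)}_i=r'_i$ for each $i$. Then*
$$d_{TV}(\mu_r,\mu_{r'})\le2\sum_{i=1}^Nd_H(\mu_r,\mu_{r^{(i)}}).$$

**Proof.** Only finitely many local values occur. Dominate each message kernel by its average over these values, and group the resulting densities by sender. For every tuple $v$ made of these values, $\mu_v$ then has a density $\prod_jf_j(v_j)$ with respect to a common measure. Here each $f_j(v_j)$ is a nonnegative function of the transcript.

Fix $i$ and set
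$$a=f_i(r_i),\quad a'=f_i(r_i'),\quad b=\prod_{j\ne i}f_j(r_j),\quad b'=\prod_{j\ne i}f_j(r^{(i)}_j).$$
The products $ab$, $a'b$, $ab'$ and $a'b'$ are probability densities. Integrating $\sqrt{aa'}(b+b')\ge2\sqrt{aa'bb'}$ gives the inequality of [11],
$$d_H^2(ab,a'b)+d_H^2(ab',a'b')\le2d_H^2(ab,a'b').$$
By (1), it follows that $\int(a-a')_+\,b=d_{TV}(ab,a'b)\le2d_H(\mu_r,\mu_{r^{(i)}})$. It remains to integrate the pointwise bound
$$\Big(\prod_jf_j(r_j)-\prod_jf_j(r'_j)\Big)_+\le\sum_i\big(f_i(r_i)-f_i(r_i')\big)_+\prod_{j\ne i}f_j(r_j).\qquad∎$$

**Proof of Theorem 1.** Choose $G\in\overline{\mathcal H}$ with $\hat G:=G+G^T\neq0$. For each $i$, choose $S_i\in\mathcal H$ with $S_ix_i=Gx_i$. The solution $E$ of (3) for $\Delta=G$ is nonzero. Put $t=3\varepsilon/\|E\|$ and $A'=A+tP^{*-1}G$.

For small $\varepsilon$ we have $A'\in\mathcal A$ and $\|P^*(A')-P^*(A)\|>2\varepsilon$. Accuracy then forces $d_{TV}(\mu_A,\mu_{A'})\ge1/2$. On the other hand, agent $i$ holds the same sample under $A'$ as under $A_{tS_i}$. Lemma 2 gives
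$$\frac12\le2\sum_id_H(\mu_A,\mu_{A_{tS_i}}),$$
so one of the matrices $tS_i$ has the stated properties.

The same argument applies to $K^*$ whenever $B^TE\ne0$. The matrix $B^TE$ is analytic in $(P,S)$ on a connected domain, so it suffices to show that it is not identically zero. Suppose that it is.

We have $F(P,S)=P^{-1}(S-Q/2)-DP/2$. Hence $\tau F(\tau P,S)\to P^{-1}(S-Q/2)$ as $\tau\downarrow0$. By Lemma 1 with $D=0$, this limit is an arbitrary Hurwitz matrix. Rescaling $F$ in (3) only rescales $E$, so by continuity $B^TE=0$ for every Hurwitz $F$. For $F=-I/2+\tau M$,
$$E=\hat G+\tau(M^T\hat G+\hat GM)+O(\tau^2).$$
Thus $B^T\hat G=0$, and $B^TM^T\hat G=0$ for all $M$. This is impossible because $B$ and $\hat G$ are nonzero. ∎

Theorem 1 concerns testing between two plants. For $N=n$ there is also an explicit estimator of the whole plant, with a dimension-free guarantee.

**Proposition 1.** *Let $N=n$, and let $A$ be random with independent, square-integrable $Ax_1,\dots,Ax_n$. For every protocol, the estimate $\hat A:=\mathbb E[A\mid\Pi]$ satisfies*
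$$\mathbb E\|X^T\hat P(A-\hat A)X\|^2\le\tfrac12\,\mathbb E\|X^T\mathcal R_A(\hat P)X\|^2.$$

**Proof.** Each message updates only the posterior of its sender's sample, so the samples remain independent given $\Pi$. The columns of $M:=X^T\hat P(A-\hat A)X$ are therefore conditionally independent and centered. In particular, $\mathbb E[M_{ij}M_{ji}\mid\Pi]=0$ for $i\ne j$, which gives
$$\mathbb E\big[\|M+M^T\|^2\mid\Pi\big]\ge2\,\mathbb E\big[\|M\|^2\mid\Pi\big].$$
Finally, $X^T\mathcal R_A(\hat P)X$ is the sum of the centered matrix $M+M^T$ and a function of $\Pi$. ∎

For example, suppose that $X=I$ and $\hat P\ge pI$ with $p>0$. A root-mean-square residual $\varepsilon$ then gives the eavesdropper all of $A$ with root-mean-square error at most $\varepsilon/(\sqrt2p)$.

## 5. Distributed algorithm to conceal an admissible subspace

Let $\mathcal H$ be admissible, and let the columns of $W_i$ be an orthonormal basis of $(\mathcal Hx_i)^\perp$. The map $\Delta\mapsto(W_i^T\Delta x_i)_{i=1}^N$ has kernel $\overline{\mathcal H}\subseteq\mathbb K$. Hence there is a linear map $\Lambda$ with values in $\mathbb S$, computable from $X$ and $\mathcal H$, such that
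$$\Lambda\big((W_i^T\Delta x_i)_i\big)=\Delta+\Delta^T\qquad\text{for all }\Delta.\tag{5}$$
Whereas [1] splits $A$ into local shares, we use (5) to split $A^TP+PA$. Starting from $P_0=0$, the agents run
$$\begin{aligned}m_i(k)&=W_i^TP_kr_i+\nu q^kw_i(k),\\P_{k+1}&=P_k+\alpha\big(\Lambda(m(k))+Q-P_kDP_k\big).\end{aligned}\tag{6}$$
The entries of the $w_i(k)$ are drawn privately and independently from the density $f(w)=\cos^2(\pi w/2)$ on $[-1,1]$. In each iteration the messages are relayed through the network, which may be any connected graph. Every agent then updates its own copy of $P_k$.

**Theorem 2.** *Let Assumption 1 hold and let $\mathcal H$ be admissible. There exist $\alpha,\nu,C>0$ and $q\in(0,1)$, depending only on $\mathcal A,B,Q,R,X$ and $\mathcal H$, with the following property. For every $A\in\mathcal A$ and $T\ge1$, after $T$ iterations of (6),*
$$\|P_T-P^*\|\le Cq^T$$
*for every realization of the injected noise, and*
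$$d_H(\mu_A,\mu_{A_S})\le C\sqrt T\,\|S\|\qquad\text{for all }S\in\mathcal H.$$

We need a robust discrete-time version of [1, Lemma 4].

**Lemma 3.** *There exist $\alpha,\omega,C>0$ and $q\in(0,1)$ such that the following holds for every $A\in\mathcal A$ and every $T$. If $P_0=0$ and*
$$P_{k+1}=P_k+\alpha(\mathcal R_A(P_k)+E_k),\qquad E_k\in\mathbb S,\quad\|E_k\|\le\omega q^k,$$
*for $k<T$, then $\|P_k-P^*\|\le Cq^k$ for $k\le T$.*

**Proof.** See Appendix A.2. ∎

**Proof of Theorem 2.** Applying (5) to $\Delta=P_kA$ puts (6) in the form of Lemma 3, with $E_k=\nu q^k\Lambda(w(k))$. Choose $\nu$ so small that $\|E_k\|\le\omega q^k/2$ always holds. This proves the first claim.

For the second, fix a message history that has positive density under $A$. It determines $P_k$, and $\|P_k-P^*\|\le Cq^k$. Given this history, replacing $A$ by $A_S$ translates $m_i(k)$ by
$$W_i^TP_kP^{*-1}Sx_i=W_i^T(P_k-P^*)P^{*-1}Sx_i,\tag{7}$$
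where we used $W_i^TSx_i=0$. The translation decays at the same rate as the noise. In units of $\nu q^k$, its norm is at most $C\|S\|$.

Since $\int((\sqrt f)')^2=\pi^2/4$, translating $f$ by $t$ produces a squared Hellinger distance of at most $\pi^2t^2/8$. The two conditional laws of $m(k)$ thus satisfy $1-d_H^2\ge1-C\|S\|^2$. Integrate out the iterations one at a time, starting with the last. Histories with zero density under $A$ contribute nothing, so
$$1-d_H^2(\mu_A,\mu_{A_S})\ge1-CT\|S\|^2.\qquad∎$$

Taking $T$ of order $\log(1/\varepsilon)$ and combining Theorems 1 and 2 solves Problem 1.

**Corollary 1.** *Under Assumption 1, a subspace of $\mathbb K$ is concealable at an interior point of $\mathcal A$ if and only if it is admissible. In that case, changes of size $o(1/\sqrt{\log(1/\varepsilon)})$ within the subspace can be made asymptotically undetectable, uniformly over $\mathcal A$.*

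The most demanding choice is $\mathcal H=\mathbb K$. Theorem 3 will show that it is admissible exactly when
$$\operatorname{span}\{x_1x_1^T,\dots,x_Nx_N^T\}=\mathbb S.\tag{8}$$
In this case the states need not be public.

Define $\mathcal L_X(M):=(x_i^TMx_i)_i$ for $M\in\mathbb S$, and let $\dagger$ denote the pseudoinverse. Each agent first sends $\tilde x_i=x_i+\nu w_i$, with noise entries as above. Starting from $P_0=0$, it then sends one scalar per iteration:
$$\begin{aligned}m_i(k)&=2x_i^TP_kr_i+x_i^T(Q-P_kDP_k)x_i+\nu q^kw_i(k),\\P_{k+1}&=P_k+\alpha\,\mathcal L_{\tilde X}^\dagger m(k).\end{aligned}\tag{9}$$

**Proposition 2.** *Let $\mathcal X$ be a known compact set of matrices satisfying (8). For suitable $\alpha,\nu,q,C$, algorithm (9) gives $\|P_T-P^*\|\le Cq^T$ on $\mathcal A\times\mathcal X$. If $(A,X)$ and $(A',X')$ lie in this set and $P^*(A)=P^*(A')$, then their transcripts after $T\ge1$ iterations satisfy*
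$$d_H\le C\sqrt T\,\big(\|A-A'\|+\|X-X'\|\big).$$

**Proof.** The noiseless messages form the vector $\mathcal L_X\mathcal R_A(P_k)$. For small $\nu$, the map $\mathcal L_{\tilde X}^\dagger$ is uniformly bounded, and $\mathcal L_{\tilde X}^\dagger\mathcal L_X$ is within $C\nu$ of the identity. Thus (9) has the form of Lemma 3 with $\|E_k\|\le C\nu(\|\mathcal R_A(P_k)\|+q^k)$. By induction on $k$, this is at most $\omega q^k$ if $\nu$ is small.

The difference $\mathcal L_X\mathcal R_A(P)-\mathcal L_{X'}\mathcal R_{A'}(P)$ vanishes at $P=P^*$. On bounded sets, its derivative in $P$ has norm at most $C(\|A-A'\|+\|X-X'\|)$. This replaces (7) in the preceding proof. The initial messages add at most $C\|X-X'\|^2$ to $d_H^2$. ∎

## 6. Number of samples needed for concealment

Let $h(X)$ be the largest dimension of an admissible subspace. By Corollary 1, it is the number of concealable parameters. For $N\ge n$, let $h^*(n,N)$ be the maximum of $h(X)$ over all $n\times N$ matrices of rank $n$.

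Adding samples shrinks the hull, so it cannot decrease $h$. Also, $h(MX)=h(X)$ for invertible $M$, by the substitution $\Delta\mapsto M^{-T}\Delta M^{-1}$. The following theorem addresses Problem 2.

**Theorem 3.**

*(a) We have $h(X)=s_n$ if and only if (8) holds. This requires $N\ge n(n+1)/2$, and for such $N$ it holds for almost every $X$.*

*(b) For every $N\ge n$, with $k:=\min\{N-n,\,n\}$,*
$$\frac{nk}{144}\le h^*(n,N)\le nk.$$

*(c) For every $\beta>0$ there is $\delta>0$ such that $h^*(n,N)\ge s_n-n^{2-\delta}$ whenever $n$ is large and $N\ge n^{1+\beta}$. On the other hand, for all $N\ge n$,*
$$h^*(n,N)\le s_n-\frac{n^3}{32N}+\frac n4.$$

By (c), concealing a fraction $1-o(1)$ of the $s_n$ parameters is possible with $n^{1+o(1)}$ designed samples, and impossible with $O(n)$.

We use three lemmas. The first yields both upper bounds.

**Lemma 4.** *For every subspace $\mathcal H\subseteq\mathbb K$ and every basis $v_1,\dots,v_n$ of $\mathbb R^n$,*
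$$\sum_{j=1}^n\dim\mathcal Hv_j\ge2\dim\mathcal H.$$

**Proof.** After a congruence we may take $v_j=e_j$. Let $\mathcal H_j^+$ consist of the matrices in $\mathcal H$ whose columns before the $j$th vanish. Define $\mathcal H_j^-$ in the same way using the columns after the $j$th. By rank–nullity, $\sum_j\dim\mathcal H_j^\pm e_j=\dim\mathcal H$ for either sign.

By skew symmetry, $\mathcal H_j^+e_j$ is supported on the coordinates greater than $j$, and $\mathcal H_j^-e_j$ on those less than $j$. They are therefore independent subspaces of $\mathcal He_j$. ∎

The other two lemmas construct experiments. A matching in a graph is *induced* if no other edge of the graph joins two of its vertices.

**Lemma 5.** *If a graph on $n$ vertices has $g$ edges and is a union of $t$ induced matchings, then $h^*(n,n+t)\ge g$.*

**Proof.** Sample $e_1,\dots,e_n$ and the indicator vector of the vertex set of each matching. Let $\mathcal H$ consist of the skew-symmetric matrices supported on the edges.

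The unit vectors force every $\Delta\in\overline{\mathcal H}$ to be supported on the edges. Let $\{j,l\}$ be an edge of a matching with indicator $x$. Since the matching is induced,
$$(\Delta x)_j+(\Delta x)_l=\Delta_{jl}+\Delta_{lj}.$$
The sum of these two coordinates vanishes on $\mathcal Hx$. Hence $\Delta\in\mathbb K$. ∎

By the Ruzsa–Szemerédi theorem [18], a union of $O(n)$ induced matchings has only $o(n^2)$ edges. Lemma 5 therefore cannot give (b). The next construction gets past this barrier by factoring matrix transposition into three steps, each of which single agents can check. It adapts the familiar way of swapping two registers with three exclusive-or operations.

**Lemma 6.** *Let $b=2^p$ with $p\ge0$. In $\mathbb R^{6b}$, the unit vectors together with $6b$ further vectors, with entries in $\{0,\pm1\}$, have an admissible subspace of dimension $b^2$.*

**Proof.** Let $\Gamma=\mathbb F_2^p$ and
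$$\mathcal T=\{a=(a_1,a_2,a_3)\in\Gamma^3:a_1+a_2+a_3=0\}.$$
Any two components determine $a$, so $|\mathcal T|=b^2$. In this proof, $(j,l,m)$ always denotes a permutation of $(1,2,3)$.

Index the $6b$ coordinates by triples $(j,l,c)$ with $j\ne l$ and $c\in\Gamma$. Call a matrix $\Delta$ *patterned* if each row $(j,l,c)$ is supported on the columns $(l,j,c')$, $c'\in\Gamma$. Such a matrix is described by six functions on $\mathcal T$,
$$\phi_{jl}(a):=\Delta_{(j,l,a_j),\,(l,j,a_l)}.$$
It is skew-symmetric exactly when $\phi_{jl}=-\phi_{lj}$ for all $j\neq l$. Let $\mathcal H$ consist of the patterned matrices with $\phi_{jl}=\operatorname{sgn}(j,l,m)\,\phi$ for a single arbitrary function $\phi$ on $\mathcal T$. Then $\mathcal H\subseteq\mathbb K$ and $\dim\mathcal H=b^2$.

Let $\chi_c(c')=(-1)^{c\cdot c'}$. The further samples are the $3b+3b$ vectors
$$y_{l,c}=e_{(l,j,c)}+e_{(l,m,c)},\qquad z_{j,c}=\sum_{c'\in\Gamma}\chi_c(c')\big(e_{(l,j,c')}+e_{(m,j,c')}\big).$$

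Take $\Delta\in\overline{\mathcal H}$. The unit vectors force it to be patterned. For $a\in\mathcal T$ and $y=y_{l,a_l}$,
$$(\Delta y)_{(j,l,a_j)}+(\Delta y)_{(m,l,a_m)}=\phi_{jl}(a)+\phi_{ml}(a).$$
The left side depends only on $\Delta y$, and the right side is zero for matrices in $\mathcal H$. Since $\Delta y\in\mathcal Hy$, we obtain
$$\phi_{jl}=-\phi_{ml}.\tag{10}$$

Next let $z=z_{j,c}$ and $g\in\Gamma$. Using $\chi_c(a_j)\chi_c(a_m)=\chi_c(a_l)$, we get
$$(\Delta z)_{(j,l,g)}+\chi_c(g)\,(\Delta z)_{(j,m,g)}=\sum_{a\in\mathcal T:\ a_j=g}\big(\phi_{jl}(a)+\phi_{jm}(a)\big)\chi_c(a_l).$$
For the same reason, this is zero for all $c$ and $g$. The Walsh–Hadamard transform is invertible, so
$$\phi_{jl}=-\phi_{jm}.\tag{11}$$

Both identities hold for every permutation. Applying (10), (11) and (10) in turn gives
$$\phi_{jl}=-\phi_{ml}=\phi_{mj}=-\phi_{lj}.$$
Hence $\Delta\in\mathbb K$. ∎

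**Proof of Theorem 3.** Zero samples impose no constraint in (4) and may be discarded.

(a) For $x\ne0$ we have $\mathbb Kx=x^\perp$. Thus $\overline{\mathbb K}=\{\Delta:x_i^T\Delta x_i=0\text{ for all }i\}$, which equals $\mathbb K$ exactly under (8). Condition (8) is the nonvanishing of a polynomial in $X$. It is met by the $n(n+1)/2$ vectors $e_j$ and $e_j+e_l$, $j<l$, so it holds almost everywhere.

(b) Let $\mathcal H$ be admissible of maximal dimension $h$. Its hull is again admissible, because $\overline{\mathcal H}x_i=\mathcal Hx_i$. Hence $\overline{\mathcal H}=\mathcal H$.

Select $n$ samples that form a basis. By Lemma 4, their constraints in (4) define a space of dimension at least $2h$. Each other sample adds at most $n$ equations. Therefore $h\ge2h-n(N-n)$, that is, $h\le n(N-n)$. Together with $h\le n^2$, this is the upper bound.

The lower bound is trivial for $k=0$. For $1\le k\le5$, Lemma 5 with a single matching gives $h^*\ge\lfloor n/2\rfloor\ge nk/144$.

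For $k\ge6$, choose a power of two $b$ with $6b\le k<12b$. Place $\lfloor n/(6b)\rfloor$ independent copies of the space of Lemma 6 along the diagonal. Sample the $n$ unit vectors and the $6b$ further vectors, each repeated in every block and padded with zeros. The unit vectors force every matrix in the hull to be supported on the blocks, and Lemma 6 then applies to each block. The space is thus admissible, and its dimension is
$$\lfloor n/(6b)\rfloor\,b^2\ge nb/12\ge nk/144.$$

(c) We use the following consequence of [17, Theorem 2.6]. For every $\beta'>0$ there are $\delta'>0$ and an integer $c\ge2$ such that, for all large even $p$, some graph on $v=c^p$ vertices misses at most $v^{2-\delta'}$ edges and is a union of at most $v^{1+\beta'}$ induced matchings.

Take $\beta'=\beta/2$, choose $v$ with $n\le v\le c^2n$, and pass to an induced subgraph on $n$ vertices. Lemma 5 gives the first claim with $\delta=\delta'/2$.

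For the second claim, let $\mathcal H$ be admissible, and put
$$e:=s_n-\dim\mathcal H,\qquad c(x):=n-1-\dim\mathcal Hx\ge0.$$
By Lemma 4, the values of $c$ on any linearly independent set sum to at most $2e$. The samples with $c(x_i)>4e/n$ therefore span a space $V$ of dimension less than $n/2$.

Taking orthogonal complements in $\overline{\mathcal H}\subseteq\mathbb K$ gives
$$\mathbb S\subseteq\operatorname{span}\{wx_i^T:\ w\in(\mathcal Hx_i)^\perp,\ 1\le i\le N\}.$$
Multiply on both sides by the orthogonal projector onto $V^\perp$. The left side keeps dimension at least $n^2/8$. On the right, samples in $V$ contribute nothing, and each other sample contributes dimension at most $1+4e/n$. Hence $N(1+4e/n)\ge n^2/8$, that is, $e\ge n^3/(32N)-n/4$. ∎

**Remark 1.** The lower bounds in (b) and (c) use designed states. For almost every $X$ one still has
$$h(X)\ge\lfloor n/p\rfloor\,s_p\qquad\text{whenever }2\le p\le n\text{ and }s_p\le N-n.$$
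To see this, take the first $n$ samples as the coordinate basis. Use skew-symmetric diagonal blocks of size $p$, and apply (a) in each block.

## 7. Robustness: noisy data

The definition in Section 3 is a worst-case one and uses exact data. We now show that admissibility is also the right condition for average leakage with noisy data.

**Assumption 2.** The matrix $A$ is random, with a bounded density supported in $\mathcal A$. The agents hold $r_i=Ax_i+\sigma\xi_i$. The entries of the $\xi_i$ are uniform on $[-1,1]$, and are independent of each other and of $A$.

Write $A=A(P^*,S)$ as in Lemma 1. For a subspace $\mathcal H\subseteq\mathbb K$, split $S=S_{\mathcal H}+S_\perp$ orthogonally and put $Y:=(P^*,S_\perp)$. Define
$$L:=I(A;\Pi\mid Y),\qquad\kappa:=\dim\{\Delta+\Delta^T:\Delta\in\overline{\mathcal H}\}.$$
Thus $\mathcal H$ is admissible exactly when $\kappa=0$. For $\mathcal H=\mathbb K$, the leakage $L$ is the information revealed about the plant beyond its certificate.

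**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $\sigma>0$ be sufficiently small.*

*(a) If $\kappa=0$, then (6), stopped after a suitable number $T=O(\log(1/\sigma))$ of iterations, achieves*
$$\|P_T-P^*\|\le C\sigma,\qquad L\le(\dim\mathcal H)\log\log(1/\sigma)+C.$$

*(b) If $\kappa\ge1$, then for every $c>0$ there is $C$ such that every protocol with $\mathbb E\|\hat P-P^*\|\le c\sigma$ has*
$$L\ge\frac{\kappa}{2(N-1)}\log\frac1\sigma-C.$$

Part (b) rests on the next inequality. It says that a quantity about which no single agent knows much cannot be made public without revealing something else.

**Lemma 7.** *Under Assumption 2, for every protocol and all functions $y$ and $Z$ of $A$,*
$$I(y;\Pi\mid Z)\le(N-1)\,I(A;\Pi\mid y,Z)+\sum_{i=1}^NI(y;r_i\mid Z).$$

**Proof.** See Appendix A.3. ∎

**Proof of Theorem 4.** (a) As long as $P_k$ obeys the bound in Lemma 3, the measurement noise adds at most $C_1\sigma$ to $\|E_k\|$, for some constant $C_1$. Let $T$ be the largest integer with $C_1\sigma\le\omega q^T/2$. By induction, Lemma 3 applies up to time $T$, which gives the accuracy.

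Round $S_{\mathcal H}$ to a point $\bar S$ of a grid of mesh $1/T$ in $\mathcal H$. Then $\bar S$ takes $O(T^{\dim\mathcal H})$ values. Since $\xi$ is independent of $A$,
$$L\le I(A;\Pi\mid Y,\xi)\le(\dim\mathcal H)\log T+C+I(A;\Pi\mid Y,\xi,\bar S).$$

Put $\bar A=A(P^*,\bar S+S_\perp)$, and fix a history that has positive density under $(A,\xi)$. By (7), passing from $\bar A$ to $A$ translates each normalized scalar message by some $t$ with $|t|\le C/T\le1$. Since $f$ is Lipschitz,
$$f(w-t)\le f(w)+\frac{C_2}T\mathbf 1_{[-2,2]}(w)=:\Big(1+\frac{4C_2}T\Big)g(w),$$
where $g$ is a probability density.

There are at most $nNT$ scalar messages. The transcript density under $(A,\xi)$ is therefore at most $e^{4C_2nN}$ times the density obtained by running (6) on $(\bar A,\xi)$ with injected noise of density $g$. The latter depends only on $(Y,\xi,\bar S)$. Hence $I(A;\Pi\mid Y,\xi,\bar S)\le4C_2nN$, which proves (a).

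(b) We linearize on cells of size $\sqrt\sigma$, where the linearization error is of the order of the noise.

*Step 1: local coordinates.* By Lemma 1, $\theta:=(P^*,S)$ has a bounded density with compact support. Let $Z_0$ be the cell containing $\theta$ in a grid of mesh $\sqrt\sigma$. In each cell that meets the support, fix a support point $\theta^\circ=(P^\circ,S^\circ)$. Set
$$\Delta:=P^\circ\,dA_{\theta^\circ}(\theta-\theta^\circ),$$
where $dA$ is the differential of the map in Lemma 1. Then, uniformly,
$$A=A(\theta^\circ)+(P^\circ)^{-1}\Delta+O(\sigma),\qquad\|\Delta\|=O(\sqrt\sigma).\tag{12}$$
The linear map $\theta-\theta^\circ\mapsto\Delta$ and its inverse are uniformly bounded. Also, $\mathsf H(\theta)$ is finite and $Z_0$ takes $O(\sigma^{-n^2/2})$ values. Therefore
$$\mathsf H(\Delta\mid Z_0)\ge n^2\log\sqrt\sigma-C.\tag{13}$$

Choose a $\kappa$-dimensional subspace $\mathcal G\subseteq\overline{\mathcal H}$ with $\mathcal G\cap\mathbb K=\{0\}$. Fix a decomposition $\mathbb R^{n\times n}=\mathcal H\oplus\mathcal G\oplus\mathcal V$, write $\Delta=s+y+z$ accordingly, and let $Z:=(Z_0,z)$. Each component is $O(\sqrt\sigma)$. By (2), (13) and the chain rule,
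$$\begin{aligned}\mathsf H(s,y\mid Z)&\ge(\dim\mathcal H+\kappa)\log\sqrt\sigma-C,\\\mathsf H(y\mid Z)&\ge\kappa\log\sqrt\sigma-C.\end{aligned}\tag{14}$$

The linear map above sends $(0,S')$ to $S'$. Consequently $(y,Z)$ and $(Y,Z_0)$ determine each other. Since $Z_0$ is a function of $A$,
$$I(A;\Pi\mid y,Z)=I(A;\Pi\mid Y,Z_0)\le L.\tag{15}$$

*Step 2: the transcript reveals $y$.* Let $F^\circ=A(\theta^\circ)-DP^\circ$. By (3),
$$y+y^T=-F^{\circ T}(P^*-P^\circ)-(P^*-P^\circ)F^\circ-z-z^T.$$
Symmetrization is injective on $\mathcal G$. Substituting $\hat P$ for $P^*$ and applying a fixed left inverse gives an estimate of $y$ from $(Z,\Pi)$ with mean error $O(\sigma)$. By (2) and (14),
$$I(y;\Pi\mid Z)\ge\frac\kappa2\log\frac1\sigma-C.\tag{16}$$

*Step 3: no single sample reveals $y$.* Since $\mathcal G\subseteq\overline{\mathcal H}$, there is a linear map $\Sigma_i:\mathcal G\to\mathcal H$ with $\Sigma_i(y)x_i=yx_i$. Put $\tilde s_i:=s+\Sigma_i(y)$. The change of variables $(s,y)\mapsto(\tilde s_i,y)$ preserves entropy, so (2) and (14) give
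$$I(y;\tilde s_i\mid Z)=\mathsf H(y\mid Z)+\mathsf H(\tilde s_i\mid Z)-\mathsf H(s,y\mid Z)\le C.$$
Moreover, $\Delta x_i=(\tilde s_i+z)x_i$. By (12), the pair $(Z,\tilde s_i)$ determines $r_i$ to within $O(\sigma)$. As $\mathsf H(r_i\mid A)=n\log(2\sigma)$, we get $I(y;r_i\mid Z,\tilde s_i)\le C$. Adding the two bounds gives
$$I(y;r_i\mid Z)\le C.\tag{17}$$

Substituting (15)–(17) into Lemma 7 proves (b). ∎

## 8. Case study: quadruple tank

The first example of [1] has $n=N=4$ and zero input. We treat its state matrix as unstructured. The plants with the same Lyapunov certificate then form a six-dimensional family.

By Theorem 3(b) and Corollary 1, no protocol on these four samples conceals any direction of that family. This is a limitation of the data, and no change to the algorithms of [1] can remove it.

A fifth sample in general position allows two directions to be concealed, by Remark 1 with $p=2$. No choice of nine samples conceals all six. Ten samples in general position do, and algorithm (9) then needs one scalar per agent and iteration after its initial exchange.

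## 9. Conclusions

For agents holding single samples and communicating in public, the hull (4) decides which fixed subspaces of plant parameters can be concealed while the Lyapunov or Riccati solution is computed. The condition $\operatorname{rank}X=n$ suffices for the computation, whereas concealing everything beyond the certificate requires the quadratic condition (8). Between these two conditions, designed experiments conceal a constant fraction of the undetermined parameters with $2n$ samples, and nearly all of them with $n^{1+o(1)}$.

We have not determined the order of $h(X)$ for generic $X$ throughout the intermediate range. We also do not claim that the logarithmic factors in Corollary 1 and Theorem 4(a) are optimal. The impossibility results do not apply when secure links or computational assumptions are available.

## Appendix A: Proofs of technical lemmas

### A.1 Proof of Lemma 1

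For $P>0$, the equation $\mathcal R_A(P)=0$ says that $S:=PA+Q/2-PDP/2$ is skew-symmetric. Equivalently, $A=A(P,S)$ with $S\in\mathbb K$. In that case $F=A-DP$ satisfies
$$F^TP+PF=-Q-PDP<0.$$
So $F$ is Hurwitz, $A\in\mathcal O$ and $P=P^*(A)$. Existence and uniqueness of $P^*$ on $\mathcal O$ make the map a bijection.

The derivative of $\mathcal R_A$ at $P^*$ is the invertible operator $E\mapsto F^TE+EF$. By the implicit function theorem, $P^*$ is analytic in $A$, and hence so is $S$. Differentiating $\mathcal R_A(P^*(A))=0$ gives (3). ∎

### A.2 Proof of Lemma 3

On $\mathbb S$, use the norm $|M|_A:=\|P^{*-1/2}MP^{*-1/2}\|$ and its inner product. These norms are uniformly equivalent to $\|\cdot\|$ over $\mathcal A$. Put
$$Z=P^{*-1/2}(P-P^*)P^{*-1/2},\quad\tilde Q=P^{*-1/2}QP^{*-1/2},\quad\tilde D=P^{*1/2}DP^{*1/2}.$$
The calculation in [1, Lemma 4] gives
$$\langle P-P^*,\mathcal R_A(P)\rangle_A=-\operatorname{tr}(Z\tilde QZ)-\operatorname{tr}\big((I+Z)Z\tilde DZ\big).$$
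If $P\ge0$, then $I+Z\ge0$. The right side is then at most $-\lambda|P-P^*|_A^2$, where $\lambda:=\min_{A\in\mathcal A}\lambda_{\min}(\tilde Q)>0$.

The sets $\mathcal P_A:=\{P\ge0:|P-P^*|_A\le\sqrt n\}$ contain $0$ and are uniformly bounded. Hence there is $\ell\ge\lambda$ such that $|\mathcal R_A(P)|_A\le\ell|P-P^*|_A$ on all of them. For $\alpha\le\lambda/\ell^2$ and $P\in\mathcal P_A$, expanding the square yields
$$|P+\alpha\mathcal R_A(P)-P^*|_A\le(1-\alpha\lambda/2)\,|P-P^*|_A.$$

Write $J=A-DP/2$. Decrease $\alpha$ until $\alpha J^TPJ\le Q/2$ for all $A\in\mathcal A$ and $P\in\mathcal P_A$. Set $q=1-\alpha\lambda/4$. Choose $\omega\le\lambda_{\min}(Q)/2$ so that $\|E\|\le\omega$ implies $|E|_A\le\lambda\sqrt n/4$.

We show by induction that $P_k\ge0$ and $|P_k-P^*|_A\le\sqrt n\,q^k$. Both hold for $k=0$. If they hold for some $k<T$, then
$$|P_{k+1}-P^*|_A\le\Big(1-\frac{\alpha\lambda}2+\frac{\alpha\lambda}4\Big)\sqrt n\,q^k=\sqrt n\,q^{k+1}.$$
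Moreover, with $J=A-DP_k/2$,
$$P_{k+1}=(I+\alpha J)^TP_k(I+\alpha J)+\alpha\big(Q+E_k-\alpha J^TP_kJ\big)\ge0.\qquad∎$$

### A.3 Proof of Lemma 7

All the mutual informations below are at most $I(A;r_1,\dots,r_N)$, which is finite.

Let $U$ consist of $Z$ and the messages sent so far. Let $M$ be the next message, sent by agent $j$. The samples are independent given $A$. They remain independent given $(A,U)$, because each message updates only the posterior of its sender's sample.

Expanding $I(y;r_i,M\mid U)$ in two ways gives
$$I(y;r_i\mid U,M)-I(y;r_i\mid U)=I(y;M\mid U,r_i)-I(y;M\mid U).$$
For $i=j$, the first term on the right is zero. For $i\ne j$, conditional independence gives
$$\begin{aligned}I(y;M\mid U,r_i)&\le I(A,r_i;M\mid U)=I(A;M\mid U)\\&=I(y;M\mid U)+I(A;M\mid U,y).\end{aligned}$$
The message therefore increases the nonnegative quantity $\sum_iI(y;r_i\mid U)$ by at most
$$(N-1)\,I(A;M\mid U,y)-I(y;M\mid U).$$
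Summing over all messages and applying the chain rule proves the lemma. ∎
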